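# Congested Bandits on Road Networks: Near-Optimal Routing via Planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the congested bandit model, a platform sends one vehicle per round through a network, and the reward of an edge decreases with its usage in the last $\Delta$ rounds. The known no-regret algorithm plans over all sequences of $\Delta$ routes and takes exponential time. We show that the need for such a search depends on the geometry of the network. For every planar acyclic network with $m$ edges, routes of at most $L$ edges and smooth congestion, we achieve policy regret $O(\varepsilon LT)+\tilde O(\sqrt{Lm\Delta T}+Lm\Delta^2/\varepsilon)$ with a planner that runs in time $\exp(\mathrm{poly}(1/\varepsilon)\log^3(m\Delta))$. For general networks, no polynomial-time learner has such a guarantee unless $\mathsf{NP}=\mathsf{RP}$, even when every route has four edges. We also give two planners based on a single min-cost flow. One is a $1/4$-approximation on all acyclic networks, and the other is nearly optimal on planar networks with dispersed traffic.

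## 1 Introduction

A navigation platform creates part of the congestion that it tries to avoid. Awasthi et al. (2022) capture this effect with *congested bandits*, in which a road loses value when it is recommended often and recovers when it is left alone. They prove that unknown congestion can be learned with $\tilde O(\sqrt T)$ regret against the best policy. Their algorithm solves a planning problem with one state for each sequence of $\Delta$ routes, and the number of routes may itself be exponential. It has therefore remained open whether near-optimal routing in this model is computationally feasible.

Classical traffic assignment does not answer the question, because the order of the vehicles matters. Take two parallel roads that pay $1/(j+1)$ after $j$ recent uses. Repeating any fixed assignment of $\Delta+1$ vehicles earns at most $2/(\Delta+1)$ per round. Alternating bursts of $\Delta$ vehicles earns at least $(\ln\Delta)/\Delta$. In a network the routes overlap, so the bursts on different edges must be coordinated.

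**Our contributions.** Our main result (Theorem 2) is a quasi-polynomial approximation scheme for this coordination problem on all planar acyclic networks. It competes with every policy and allows the origin and the destination to lie anywhere in the network. For arbitrary monotone congestion, its benchmark is the optimum under $1+\varepsilon$ times heavier congestion. Under a mild smoothness condition, its benchmark is the true optimum. The resulting learner has the same leading statistical term as the exponential-time algorithm.

Planarity cannot be dropped. Theorem 1 shows that planning on general networks is NP-hard to approximate within an additive constant, even for truncated linear congestion.

We complement these results with two polynomial-time planners (Propositions 2 and 3). The second has a simple description: compute a Nash equilibrium of the static congestion game, and sweep through its routes from left to right.

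**Related work.** Closest to this paper is the routing algorithm of Awasthi et al. (2022), whose optimistic learning template we reuse. Malik et al. (2022) study tallying bandits, which allow non-monotone congestion on separate arms, and they ask for computationally efficient algorithms. Recent work on linear bandits with memory (Ann et al., 2026; Liu and Jia, 2026) sharpens statistical rates, but still optimizes over blocks of actions or over all memory states. Approximation algorithms are known when an arm's reward depends on the time since its last play (Kleinberg and Immorlica, 2018; Basu et al., 2019), and for pinwheel scheduling (Kleinberg and Mishra, 2026). We know of no earlier approximation or inapproximability result for congested bandits on networks.

We borrow several classical tools. The potential is due to Rosenthal (1973), and its optimization by min-cost flow to Fabrikant et al. (2004). We use face potentials of planar flows (Hassin, 1981) and the two orderings of a planar st-graph (Tamassia and Preparata, 1990). Dynamic programming over simple cuts follows Arora (1998) and Mitchell (1999), and rounding profiles to a few steps follows Bansal et al. (2006). The comparison with heavier traffic is in the spirit of Roughgarden and Tardos (2002). The main new ingredient is Lemma 3, which shows that a small amount of extra flow makes all the cuts of a suitable decomposition simple at once.

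## 2 Routing with congested bandits

A *network* is a directed acyclic multigraph $G=(V,E)$ with origin $s_G$ and destination $t_G$. A *route* is an $s_G$–$t_G$ path, and we assume that every edge lies on a route. Let $m=|E|\ge2$, let $L$ be the largest number of edges on a route, and put $W=\Delta+1$, where $\Delta\ge 1$.

Each edge has an unknown non-increasing reward function $r_e:\{0,\dots,\Delta\}\to[0,1]$. In the notation of Awasthi et al., $r_e(j)=f_{\sf cong}(e,j)\mu_e$. We set $r_e(j)=r_e(\Delta)$ for $j>\Delta$. Throughout, $c$ denotes an absolute constant, and running times omit polynomial factors in the bit length of the rewards.

**Protocol.** In round $t$ the learner picks a route $p_t$. The *count* of an edge is the number of the previous $\Delta$ routes that contain it. For each $e\in p_t$ with count $j$, the learner earns $r_e(j)$ and observes this value with independent $\mathcal N(0,1)$ noise. The initial history is empty; any other choice changes total rewards by at most $L\Delta$.

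**Policy regret.** Let $\mathrm{OPT}_T$ be the largest total reward of any sequence of $T$ routes. The regret $\mathfrak R_T$ is $\mathrm{OPT}_T$ minus the learner's total reward.

A *schedule* $\sigma$ is a two-sided infinite periodic sequence of routes. We write $\rho(\sigma;r)$ for its average reward per round, and $\rho^*(r)=\sup_\sigma\rho(\sigma;r)$. Then
$$T\rho^*\le \mathrm{OPT}_T\le T\rho^*+L\Delta. \tag{1}$$
For the first inequality, take the best $T$ consecutive rounds of a schedule and erase their history. For the second, repeat an optimal sequence, which affects only the first $\Delta$ rounds of each period.

**Flows and potential.** A *flow of value $B$* is the vector of edge loads of $B$ routes. Let $\pi(v)$ be the length of a longest $s_G$–$v$ path, and put $w_e=\pi(v)-\pi(u)\ge1$ for $e=(u,v)$. Every route has total weight $L$, so every flow $f$ of value $B$ satisfies
$$\textstyle\sum_e w_ef_e=BL. \tag{2}$$

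Rosenthal's potential is $\Psi(f)=\sum_e\sum_{j=0}^{f_e-1}r_e(j)$. It is separable and concave, so a min-cost flow computation finds its maximum $\Psi_B$ over flows of value $B$. Among any $W$ consecutive rounds, the $(j+1)$-st user of an edge has count at least $j$. Hence
$$\rho^*\le \Psi_W/W. \tag{3}$$

### 2.1 Learning with an approximate planner

A *planner* maps known non-increasing rewards $r$ to a schedule $\sigma$. It has *guarantee* $\mathrm{val}$ if $\rho(\sigma;r)\ge \mathrm{val}(r)$ for all $r$, where $\mathrm{val}$ is non-decreasing in $r$.

> **Algorithm 1: Optimistic routing with a planner.** Let $\omega(n)=\sqrt{2\log(2mWT/\delta)/n}$. In each episode:
>
> 1. Let $n(e,j)$ be the number of earlier observations of edge $e$ at count $j$, and let $\hat r_e(j)$ be their mean.
> 2. Set $\tilde r_e(j)=\min_{i\le j}\{\hat r_e(i)+\omega(n(e,i))\}$, clipped to $[0,1]$. Unobserved pairs contribute $+\infty$.
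> 3. Run the planner on $\tilde r$. Follow its schedule until some pair $(e,j)$ has been observed $\max\{1,n(e,j)\}$ times in this episode.

**Proposition 1 (From planning to regret).** *Suppose the planner has guarantee $\mathrm{val}$ and returns schedules of period at most $P$. Then Algorithm 1 calls it $O(m\Delta\log 2T)$ times, and with probability at least $1-\delta$,*
$$\mathfrak R_T\le T\big(\rho^*(r)-\mathrm{val}(r)\big)+c\sqrt{Lm\Delta T\log(m\Delta T/\delta)}+cL(P+\Delta)m\Delta\log 2T .$$

The argument is standard and appears in Appendix A.1. It reduces our task to planning.

### 2.2 Regret analysis on general networks

**Theorem 1 (Hardness on general networks).** *There is a constant $\varepsilon_0>0$ such that the following hold for networks in which every route has four edges and $r_e(j)=\max\{0,1-j/n_e\}$ for positive integers $n_e$.*

*(a) Approximating $\rho^*$ within $\varepsilon_0$ is NP-hard, even with $\Delta$ written in unary.*

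*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no learner with running time $\mathrm{poly}(m,\Delta,T)$ has expected regret at most $\varepsilon_0T+\mathrm{poly}(m,\Delta)\,T^{1-\nu}$ for a fixed $\nu>0$.*

The same reduction rules out quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. The result also holds for strictly positive rewards, since replacing $r$ by $(1+r)/2$ only halves the gap.

The proof is in Appendix A.2. A schedule that nearly attains (3) must use a typical edge in one short burst per window. The time of this burst acts as a variable, and flow conservation imposes a one-in-three constraint on such variables.

A constant fraction of the optimum is nevertheless always attainable, as we show in Appendix A.3.

**Proposition 2 (Constant factor).** *For all networks there is a polynomial-time planner with guarantee $\rho^*/4$ and period at most $4W$.*

## 3 Planar networks with congestion

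From now on the underlying undirected graph of $G$ is planar. We do not require $s_G$ and $t_G$ to share a face.

### 3.1 Warm-up: Dispersed traffic

The routes of a planar flow can be arranged cyclically so that the users of every edge are consecutive. We call the resulting schedule the *sweep* of the flow.

**Proposition 3 (Sweeping an equilibrium).** *Let $P>\Delta$ and $\alpha=1-\Delta/P$, and let $f$ maximize $\Psi$ over flows of value $P$. A sweep $\sigma$ of $f$ exists, can be computed in time $\mathrm{poly}(m,P)$, and satisfies*
$$\rho(\sigma;r)\ge(1-\alpha)\rho^*(r)-\textstyle\sum_e\max\{0,\,f_e/P-\alpha\}.$$

A maximizer of $\Psi$ is a pure Nash equilibrium of the static congestion game with $P$ players. If no edge carries more than an $\alpha$ fraction of this equilibrium, then its sweep is $(1-\alpha)$-optimal. The proof is in Appendix B.1.

### 3.2 Arbitrary traffic

Sweeping gives little control over heavily used edges, since they have no time to recover. To state the general result, let
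$$r^\varepsilon_e(j)=r_e(\lfloor(1+\varepsilon)j\rfloor)$$
denote the rewards under $1+\varepsilon$ times heavier congestion.

**Assumption 1 (Smooth congestion).** *For all $e$ and all $j\ge1$, we have $r_e(j)-r_e(j+1)\le D/j$.*

This holds with $D=1$ for the reciprocal decay $\mu_e/(j+1)$ and for the rewards in Theorem 1. It holds with $D=d$ for the polynomial congestion $\max\{0,1-(j/n_e)^d\}$, $d\ge1$.

**Theorem 2 (Regret bound; planar networks).** *For every $\varepsilon\in(0,1)$ there is a deterministic planner with running time $\exp(\mathrm{poly}(1/\varepsilon)\log^3(m\Delta))$ that has the following property. For every planar network and all non-increasing rewards $r$, it returns a schedule of period $O(\Delta/\varepsilon)$ with*
$$\rho(\sigma;r)\ge\rho^*(r^\varepsilon)-\varepsilon L. \tag{4}$$
*If the true rewards satisfy Assumption 1, then with probability at least $1-\delta$, Algorithm 1 with this planner has*
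$$\mathfrak R_T\le(D+1)\varepsilon LT+c\sqrt{Lm\Delta T\log(m\Delta T/\delta)}+\frac{c}{\varepsilon}Lm\Delta^2\log 2T .$$

Thus, for fixed $D$, regret at most $\varepsilon LT$ is attainable for every fixed $\varepsilon$, after polynomially many rounds and in quasi-polynomial time. This is the guarantee that Theorem 1 excludes for general networks. The learner does not need to know $D$. If all rewards are at least $r_{\min}$, then $\rho^*\ge r_{\min}L$, and the planning error is also multiplicative.

The proof is in Appendix B and has two steps.

**From schedules to nonconvex flows.** We divide a period into $k=\mathrm{poly}(1/\varepsilon)$ slots of about $B$ rounds each. The reward of an edge is then approximately a function of its load vector $g_e\in\{0,\dots,B\}^k$. This function is neither concave nor monotone.

Call $g=(g_e)_{e\in E}$ *$A$-coverable* if, for each $i\in[k]$, there is a flow $f^i$ of value $A$ with $f^i_e\ge g^i_e$ for all $e$. The surplus $f^i-g^i$ causes congestion of its own. By (2), we can account for it with a bonus that is linear in $g$.

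**Optimizing nonconvex flows in the plane.** The remaining problem can be solved for arbitrary edge payoffs.

**Theorem 3 (Planar flows with augmentation).** *Let $G$ be a planar network, let $k,B\ge1$ be integers, and let $\gamma\in(0,1]$. Put $B'=B+4\lfloor\gamma B/4\rfloor$. Given any functions $H_e:\{0,\dots,B\}^k\to\mathbb Q$, one can find in time*
$$(mB)^{O(k^3\log m\,\log(2kB)/\gamma)}$$
*a $B'$-coverable $g$ for which $\sum_eH_e(g_e)$ is at least its maximum over all $B$-coverable loads.*

To prove this, we place the edges in a periodic grid on which coverability is certified by a monotone function. We raise this function slightly across a family of cuts adapted to its level sets. The gaps this creates let us round it to polylogarithmically many steps on each cut, and dynamic programming then searches all such certificates.

## 4 Discussion

Near-optimal routing with short-term resets is computationally hard on general networks and takes quasi-polynomial time on planar ones. On planar networks with dispersed traffic, it suffices to play an equilibrium in the right order.

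Several questions remain open. Theorem 2 is a complexity result with a large exponent, and we do not know whether a polynomial-time scheme exists. We also do not know whether $r^\varepsilon$ can be replaced by $r$ in (4) when rewards have sharp thresholds. For general networks, the best polynomial-time approximation ratio lies between $1/4$ and a constant below one.

## References

- H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, M. Oh. Generalized linear bandits with memory. arXiv:2608.15848, 2026.
- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.
- P. Awasthi, K. Bhatia, S. Gollapudi, K. Kollias. Congested bandits: Optimal routing via short-term resets. *ICML*, 2022. arXiv:2301.09251.
- N. Bansal, A. Chakrabarti, A. Epstein, B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. *STOC*, 2006.
- S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
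- G. Di Battista, P. Eades, R. Tamassia, I. Tollis. *Graph Drawing*. Prentice Hall, 1999.
- A. Fabrikant, C. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.
- R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 1981.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- S. Khanna, M. Sudan, L. Trevisan, D. Williamson. The approximability of constraint satisfaction problems. *SIAM J. Comput.*, 2001.
- R. Kleinberg, N. Immorlica. Recharging bandits. *FOCS*, 2018.
- R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
- J. Liu, H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
- D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. *COLT*, 2022.
- J. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.*, 1999.
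- R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.
- T. Roughgarden, É. Tardos. How bad is selfish routing? *JACM*, 2002.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- R. Tamassia, F. Preparata. Dynamic maintenance of planar digraphs, with applications. *Algorithmica*, 1990.

## A Proofs for general networks

### A.1 Proof of Proposition 1

Apply the Gaussian tail bound and a union bound over all pairs $(e,j)$ and all sample sizes up to $T$. With probability at least $1-\delta$, every empirical mean of $n$ samples is within $\omega(n)$ of the truth. Since $r_e$ is non-increasing and $\omega(1)\ge1$, every episode then satisfies
$$r_e(j)\le\tilde r_e(j)\le r_e(j)+2\omega(\max\{1,n(e,j)\}).$$

An episode ends when some sample size doubles or becomes positive. There are therefore at most $1+mW(1+\log_2T)$ episodes.

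After the first $\Delta$ rounds of an episode, the counts agree with those of its schedule. Measured with $\tilde r$, an episode of length $\ell$ thus earns at least $\ell\,\mathrm{val}(\tilde r)-L(P+\Delta)$, and $\mathrm{val}(\tilde r)\ge\mathrm{val}(r)$.

It remains to sum the estimation errors. We use Lemma 19 of Jaksch et al. (2010): if $0\le z_i\le Z_{i-1}$, where $Z_i=\max\{1,\sum_{l\le i}z_l\}$, then $\sum_{i\le n}z_i/\sqrt{Z_{i-1}}\le(\sqrt2+1)\sqrt{Z_n}$. We apply this to each observed pair. There are at most $mW$ pairs and $LT$ observations, so Cauchy–Schwarz bounds the total error by $c\,\omega(1)\sqrt{mWLT}$. The claim follows from (1). ∎

### A.2 Proof of Theorem 1

We use the following consequence of the PCP theorem and the gadgets of Schaefer (1978); see Khanna et al. (2001). Given $M$ triples of variables, say that a set $X$ of variables *satisfies* a triple if exactly one of its three entries lies in $X$. For some constant $\beta\in(0,1)$, it is NP-hard to distinguish two cases:

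- **Yes:** some $X$ satisfies all triples.
- **No:** every $X$ leaves at least $\beta M$ triples unsatisfied.

**Construction.** Let $K=\lceil25920/\beta\rceil$, $W=3K^2M$ and $\Delta=W-1$. Create *hubs* $z_1,\dots,z_K$. For every $(a,b)\in[K]^2$, create a vertex $v^{ab}$ for each variable $v$ and a vertex $C^{ab}$ for each triple $C$. The edges form four layers.

| Layer | Edges | $n_e$ |
|---|---|---|
| 1 | $s_G\to v^{ab}$ | number of occurrences of $v$ |
| 2 | $v^{ab}\to C^{ab}$ for each occurrence of $v$ in $C$ | $1$ |
| 3 | one edge $C^{ab}\to z_a$ and two edges $C^{ab}\to z_b$ | $1$ |
| 4 | $z_a\to t_G$ | $W/K$ |

In each layer the numbers $n_e$ sum to $W$, and each hub has in-degree $W/K$. Put $U_e=\sum_{j\ge0}r_e(j)=(n_e+1)/2$ and $U=\sum_eU_e\le4W$.

**Case 1: Yes instances.** For each $(a,b)$ and each occurrence of $v$ in $C$, take the route through $v^{ab}$ and $C^{ab}$ that continues to $z_a$ if $v\in X$ and to $z_b$ otherwise. Choose the layer-3 edges to be distinct. Then each edge $e$ is used exactly $n_e$ times.

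Group the routes by hub. Each group has $W/K$ routes, and different groups share no edge. Play the groups cyclically in the order $1,1,2,\dots,K$.

Every group except the first rests for $W$ rounds between plays, so each of its edges earns $U_e$ per period. The edges of the first group have $\sum U_e\le4W/K$. Hence
$$\rho^*\ge\frac{U-4W/K}{W(1+1/K)}\ge\frac UW-\frac8K\ge\frac UW-\frac{\beta}{3240}. \tag{5}$$

**Case 2: No instances.** Fix a schedule and write its average reward as $U/W-\zeta$. We suppose that $\zeta<\beta/1620$ and derive a contradiction.

For an interval $I$ of $W$ rounds, let $\mathrm{def}_e(I)$ be $U_e$ minus the reward earned on $e$ during $I$. This is nonnegative by the argument for (3). If the start of $I$ is uniform over a period, then $\mathbb E\sum_e\mathrm{def}_e(I)=\zeta W$.

Call a round of $I$ *good* if its edges in layers 2 and 3 both have count zero. The number $b_I$ of other rounds is at most the total deficit of these two layers. Good rounds of $I$ use distinct edges in layers 2 and 3. Consequently, the number $g_e$ of good rounds that use any edge $e$ is at most $n_e$.

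*Bursts are short.* For $t\in I$ put $\theta_t=(t-\min I)/W$. For an edge $e$ in layer 1 or 4, let
$$A_e=\frac1{n_e}\sum_{t<t'}|\theta_t-\theta_{t'}|,$$
where the sum is over pairs of good rounds of $I$ that use $e$.

Fix $\tau\in I$, and suppose that $x$ of these rounds precede $\tau$ and $y$ do not. Let $I_\tau$ be the interval of $W$ rounds starting at $\tau$. For $j<y$, the $(j+1)$-st user of $e$ in $I_\tau$ lies in $I$, so it has count at least $j+x$. Since $x+y\le n_e$, we obtain $\mathrm{def}_e(I_\tau)\ge xy/n_e$.

The average of $xy/n_e$ over $\tau\in I$ equals $A_e$. A shift of a uniformly placed interval is uniformly placed, so $\mathbb EA_e\le\mathbb E\,\mathrm{def}_e(I)$. We may therefore fix an interval $I$ with
$$b_I+\textstyle\sum_eA_e\le\zeta W.$$

Let $\theta_e$ be a median of $\theta_t$ over the good users of $e$, or zero if there are none. Let $S_e=\sum_t|\theta_t-\theta_e|\le n_e$, summed over the same users. A median minimizes the sum of distances, so $g_eS_e\le2n_eA_e$. It follows that $S_e\le2A_e+(n_e-g_e)$. In each layer the numbers $n_e-g_e$ sum to $b_I$. Summing over layers 1 and 4 gives $\sum_eS_e\le2\zeta W$.

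Call a good round $t$ *tidy* if $|\theta_t-\theta_e|\le1/40$ for both its first and its last edge. By Markov's inequality, at most $81\zeta W$ rounds of $I$ are not tidy.

*Hubs are spread out in time.* Write $\theta(z_a)$ for the median of the edge leaving $z_a$, and $\theta(v^{ab})$ for that of the edge entering $v^{ab}$. Each hub receives at most $W/K$ tidy rounds. Call it *full* if it receives at least $W/(2K)$. At most $162\zeta K\le K/10$ hubs are not full.

Fix $a$, and consider the hubs $z_b$ with $|\theta(z_b)-\theta(z_a)|\le1/20$. Their tidy rounds all have $|\theta_t-\theta(z_a)|\le3/40$, and there are at most $3W/20+1\le W/5$ such rounds. So at most $2K/5$ of these hubs are full. It follows that at least $K^2/2$ pairs $(a,b)$ satisfy $|\theta(z_a)-\theta(z_b)|>1/20$.

*Decoding.* For such a pair, let $X=\{v:|\theta(v^{ab})-\theta(z_a)|\le |\theta(v^{ab})-\theta(z_b)|\}$. Call a good round *sharp* if the two deviations $|\theta_t-\theta_e|$ of its first and last edge sum to at most $1/40$. Since $\sum_eS_e\le 2\zeta W$, again at most $81\zeta W$ rounds are not sharp. A sharp round through $v^{ab}$ and a hub $z$ has $|\theta(v^{ab})-\theta(z)|\le1/40$. Therefore $v\in X$ if $z=z_a$, and $v\notin X$ if $z=z_b$.

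Each of the $W/3$ triple vertices receives at most three sharp rounds. If $C^{ab}$ receives three, they use all of its incoming and outgoing edges. One goes to $z_a$ and two go to $z_b$, so $X$ satisfies $C$.

Since $X$ leaves at least $\beta M$ triples unsatisfied, at least $\beta MK^2/2=\beta W/6$ rounds are not sharp. This contradicts $81\zeta<\beta/20$. We conclude that
$$\rho^*\le U/W-\beta/1620. \tag{6}$$

**Conclusion.** Let $\rho_0$ be the right side of (6), and put $\varepsilon_0=\beta/12960$. By (5), Yes instances have $\rho^*\ge\rho_0+4\varepsilon_0$. This proves (a).

For (b), choose a polynomial $T$ for which the assumed regret bound is at most $2\varepsilon_0T$ and $4\Delta\le\varepsilon_0T$. Simulate the learner, sampling the noise to the precision that it reads, and compute its total reward exactly.

By (1), this reward never exceeds $(\rho_0+\varepsilon_0)T$ on a No instance. On a Yes instance it is at most $4T$ and has expectation at least $(\rho_0+2\varepsilon_0)T$. It therefore exceeds $(\rho_0+\varepsilon_0)T$ with probability at least $\varepsilon_0/4$. Repeating the simulation gives $\mathsf{NP}=\mathsf{RP}$. ∎

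### A.3 Proof of Proposition 2

An edge that lies on every route earns $r_e(\Delta)$ per round under every schedule, so we may set its reward to zero. Give these edges capacity two and all other edges capacity one. Every cut then has capacity at least two. Hence there are routes $Q_1,Q_2$ that share no other edge.

Let $F$ be a list of $W$ routes that attains $\Psi_W$. One period plays $Q_1$ for $\Delta$ rounds, then $F$, then $Q_2$ for $\Delta$ rounds, then $F$ again.

Every edge with nonzero reward avoids some $Q_i$. In the copy of $F$ that follows $Q_i$, it earns its full term of the potential. The average reward is thus at least $\Psi_W/(4W)$, which is at least $\rho^*/4$ by (3). ∎

## B Proofs for planar networks

For points of $\mathbb Z^2$, write $p<p'$ if both coordinates of $p$ are strictly smaller, and call such points *comparable*. Weak inequalities between vectors are coordinatewise. Planarity enters only through the following lemma, whose proof is deferred to Appendix B.4.

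**Lemma 1 (Periodic drawing).** *For a planar network, one can compute in polynomial time integers $x_e,y_e\in[-2m^2,2m^2]$ such that the* lifts *$e^j=(x_e+jm,\,y_e+jm)$, $j\in\mathbb Z$, have the following properties.*

*(i) No two lifts share a row or a column.*

*(ii) If no route contains both $e$ and $e'$, then every lift of $e$ is comparable to every lift of $e'$.*

*(iii) For every flow $f$ of value $B$, one can compute in polynomial time integers $\psi_e$ such that $e^j<e'^{\,j'}$ implies $\psi_e+jB+f_e\le\psi_{e'}+j'B$.*

We will also use a simple observation. A set of edges in which every two lie on a common route is a chain in the reachability order, and so it is contained in a single route.

### B.1 Proof of Proposition 3

Apply (iii) to $f$, and let $E_t=\{e:(t-\psi_e)\bmod P<f_e\}$. If $e,e'\in E_t$, then for some $j,j'$ the intervals
$$[\psi_e+jP,\ \psi_e+jP+f_e)\quad\text{and}\quad[\psi_{e'}+j'P,\ \psi_{e'}+j'P+f_{e'})$$
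both contain $t$. By (iii), the corresponding lifts are not comparable. By (ii), $e$ and $e'$ lie on a common route. Thus $E_t$ is contained in a route $p_t$.

The routes $p_0,\dots,p_{P-1}$ form a flow of value $P$ that dominates $f$. By (2), this flow equals $f$, so $p_t=E_t$. Each edge is therefore used in one run of $f_e$ consecutive rounds per period.

Put $h=P-\Delta=\alpha P$. The $(j+1)$-st user in a run is separated from the previous run by $j+P-f_e$ rounds. It therefore earns $r_e(j)$ whenever $j\ge f_e-h$. A period thus earns at least $\Psi_P-\sum_e\max\{0,f_e-h\}$. Finally, (3) gives $\Psi_P\ge\Psi_W\ge\Delta\rho^*$. Dividing by $P$ completes the proof. ∎

### B.2 Proof of Theorem 2

Let $N=\lceil5/\varepsilon\rceil$ and $r^+=r^{1/N}$, so that $r^+\ge r^\varepsilon$. Choose
$$(B,q,d)=\begin{cases}\big(\lfloor W/N^3\rfloor,\ \lceil W/B\rceil,\ 2\big)&\text{if }W\ge N^3,\\ (1,\ \Delta,\ 0)&\text{otherwise.}\end{cases}$$
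In both cases,
$$qB\ge\Delta,\qquad(q+1-d)B\le W,\qquad \frac d{q+1}\le\frac2{N^3},\qquad q\le2N^3. \tag{7}$$
Let $k=N(q+1)$ and $\gamma=N^{-3}$. Let $B'$ be as in Theorem 3, and put $P=kB'=O(\Delta/\varepsilon)$.

For $z\in\{0,\dots,B\}^k$, with indices taken modulo $k$ and $|z|=\sum_iz_i$, define
$$F_e(z)=\sum_{i=1}^k\sum_{u=0}^{z_i-1}r^+_e(z_{i-q}+\dots+z_{i-1}+u),\qquad H_e(z)=F_e(z)+N^2w_e|z|.$$
We call the argument of $r_e^+$ the *nominal count*.

The planner applies Theorem 3 to obtain $g$, together with flows $f^i\ge g^i$ of value $B'$ (see Lemma 2). Its schedule $\sigma$ has $k$ slots per period, and slot $i$ plays the routes of $f^i$ in any order. Since $k=O(N^4)$, the running time is as claimed.

**Reward of the schedule.** Fix $e$, and let $x=\sum_i(f^i_e-g^i_e)$. Call the first $g^i_e$ users of $e$ in slot $i$ *planned*. They correspond to the terms of $F_e(g_e)$.

Since $qB'\ge\Delta$, a planned user with nominal count $n$ has true count at most $n+x$. If $n\ge Nx$, this user earns at least $r^+_e(n)$.

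Split the period into $N$ groups of $q+1$ consecutive slots. Within a group, the $(l+1)$-st planned user has nominal count at least $l$. Hence at most $N^2x$ planned users per period have $n<Nx$.

Edge $e$ therefore earns at least $F_e(g_e)-N^2w_ex$ per period. Summing over the edges and using (2) gives
$$P\rho(\sigma;r)\ge\textstyle\sum_eH_e(g_e)-N^2LP. \tag{8}$$

**A competing load.** Let $T_0=N(q+1-d)B$. Take an optimal sequence of $T_0$ routes for $r^+$ and repeat it periodically. By (1), it earns at least $T_0\rho^*(r^+)-L\Delta$ per period.

Cut one period into slots of $B$ routes, and insert $d$ empty slots after every $q+1-d$ slots. The loads $g^\circ$ of the resulting $k$ slots are $B$-coverable.

By (7), any $q+1$ cyclically consecutive slots contain at most $W$ rounds, and these rounds are consecutive in the repeated sequence. So the nominal counts of $g^\circ$ are at most the counts in that sequence. Theorem 3 and (2) now give
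$$\textstyle\sum_eH_e(g_e)\ge\sum_eH_e(g_e^\circ)\ge T_0\rho^*(r^+)-L\Delta+N^2LT_0. \tag{9}$$

**Combining the bounds.** By (7), we have $P-T_0=k(B'-B)+NdB\le3P/N^3$ and $\Delta\le P/N$. Since $\rho^*(r^+)\le L$, inequalities (8) and (9) yield
$$\rho(\sigma;r)\ge\rho^*(r^+)-L\Big(\frac3{N^3}+\frac1N+\frac3N\Big)\ge\rho^*(r^\varepsilon)-\varepsilon L .$$
This proves (4).

The guarantee $\mathrm{val}(r)=\rho^*(r^\varepsilon)-\varepsilon L$ is non-decreasing in $r$, so Proposition 1 applies. In particular, the optimistic estimates need not be smooth. For the true rewards, Assumption 1 gives $r^\varepsilon\ge r-D\varepsilon$, and hence $\rho^*(r)-\mathrm{val}(r)\le(D+1)\varepsilon L$. ∎

### B.3 Proof of Theorem 3

View $\mathbb Z^2$ as a grid of unit cells. Given $g$, put $g(p)=g_e$ if the cell $p$ is a lift of $e$, and $g(p)=0$ otherwise. Write $\mathbf 1$ for the all-ones vector in $\mathbb Z^k$.

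The *tiles* are the squares $S_{a,b}=[am,(a+1)m)\times[bm,(b+1)m)$. The *strip* is the union of the tiles with $|a-b|\le4m+2$. It contains every cell $(x,y)$ with $|x-y|\le4m^2+m$. The *base tiles* are the tiles $S_{a,0}$ in the strip. Each edge has exactly one lift in the base tiles.

A *labelling* assigns a vector $\lambda(u)\in\mathbb Z^k$ to each side $u$ of each cell in the strip, subject to
$$\lambda(u+(m,m))=\lambda(u)+B'\mathbf 1. \tag{10}$$
It *supports* $g$ if
$$\lambda(u)+g(p)\le\lambda(u') \tag{11}$$
whenever $u$ is the left or bottom side of a cell $p$ and $u'$ is its right or top side.

**Lemma 2.** *If a labelling supports $g$, then $g$ is $B'$-coverable. The covering flows can be found in time $\mathrm{poly}(m,k,B)$.*

Define
$$\Lambda=2\lfloor\log_2m\rfloor+2,\qquad J=\lceil\log_2(kB+1)\rceil,\qquad \eta=\frac{\gamma}{8\Lambda Jk},\qquad\kappa=\lceil4k/\eta\rceil .$$
A *profile* is a sequence of labels along a straight segment that has at most $\kappa$ constant runs and all entries in $[-9mB,9mB]$. A *guillotine cut* splits a rectangle into two rectangles. A labelling is *simple* if each base tile carries profiles on its four sides and can be divided into single cells by successive guillotine cuts that all carry profiles.

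**Lemma 3.** *Every $B$-coverable $g$ is supported by a simple labelling.*

We prove both lemmas below. Given them, it suffices to maximize $\sum_eH_e(g_e)$ over all $g$ that are supported by a simple labelling.

For a rectangle in a base tile and profiles on its four sides, we compute the best total payoff of the lifts inside it.

- For a single cell, maximize $H_e(g_e)$ subject to (11). A cell without a lift has payoff zero if (11) holds. Infeasible states have value $-\infty$.
- For a larger rectangle, try every guillotine cut and every profile on it, and add the values of the two parts. This is well defined because a restriction of a profile is a profile.

The base tiles interact in only two ways. The right side of $S_{a,0}$ is the left side of $S_{a+1,0}$. Also, by (10), the bottom side of $S_{a,0}$ determines the top side of $S_{a+1,0}$. A second dynamic program along $a$ therefore combines the tiles.

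Each segment has at most $(m(19mB)^k)^\kappa$ profiles. The total time is $(mB)^{O(k\kappa)}$, and $k\kappa=O(k^3\Lambda J/\gamma)$. ∎

#### B.3.1 Proof of Lemma 2

Let $A$ be a set of edges, no two of which lie on a common route, and fix $e\in A$. By Lemma 1(ii), the lifts of $A$ are pairwise comparable. Every other edge of $A$ thus has exactly one lift between $e^0$ and $e^1$.

Take a path of cells from $e^0$ to $e^1$ that visits these lifts and moves only right or up, and extend it periodically. It stays in the strip. Summing (11) over one period and using (10) gives $\sum_{e'\in A}g_{e'}\le B'\mathbf 1$.

Now fix $i$. In the reachability order on edges, replace each $e$ by $g^i_e$ mutually incomparable copies. We have shown that every antichain has at most $B'$ elements. By Dilworth's theorem, the order is a union of $B'$ chains, which can be found by bipartite matching. Extending each chain to a route gives the flow $f^i$. ∎

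#### B.3.2 Proof of Lemma 3

We first handle a single level set. An *up-set* is a set of cells that is closed under moving right or up. Write $p'\to p$ if $p'$ is the left or lower neighbour of $p$.

**Lemma 4.** *For every up-set $U$ in a tile, there are a partition $\Pi$ of the tile by guillotine cuts and a function $\chi$ with values in $\{0,\dots,\Lambda\}$ such that:*

- *each part lies inside $U$ or outside $U$;*
- *$\chi$ is constant on each part;*
- *$\chi(p)\ge\chi(p')+1$ whenever $p'\to p$ and the two cells lie in different parts.*

*Proof.* We prove this by induction for rectangles with $n$ columns, with $\Lambda$ replaced by $\Lambda_n=2\lfloor\log_2n\rfloor+2$ and $\Lambda_0=0$. Note that $\Lambda_n=\Lambda_{\lfloor n/2\rfloor}+2$.

Let $x_0$ be a middle column. Let $y_0$ be the lowest row with $(x_0,y_0)\in U$, or the row above the rectangle if there is none. One horizontal cut and two vertical cuts produce four rectangles, some possibly empty:

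- On $\{x\le x_0,\ y<y_0\}$, which lies outside $U$, set $\chi=0$.
- On $\{x\ge x_0,\ y\ge y_0\}$, which lies inside $U$, set $\chi=\Lambda_n$.
- On $\{x<x_0,\ y\ge y_0\}$ and on $\{x>x_0,\ y<y_0\}$, apply induction and add one to $\chi$.

The last two rectangles have at most $\lfloor n/2\rfloor$ columns, so their values lie in $[1,\Lambda_n-1]$. Every step $p'\to p$ between two of the four rectangles either leaves the first or enters the second. So $\chi$ increases strictly along it. ∎

**A monotone certificate.** Let $f^i\ge g^i$ be flows of value $B$, and let $\psi^i$ be given by Lemma 1(iii). Define $\varphi:\mathbb Z^2\to\mathbb Z^k$ by
$$\varphi^i(p)=\max\{\psi^i_e+jB+f^i_e:\ e^j\le p\}.$$
This function is non-decreasing. If $p=e^j$ and $p'\to p$, then by Lemma 1(i) every lift that is $\le p'$ is $<p$. Lemma 1(iii) then gives $\varphi^i(p')\le\psi^i_e+jB$. Consequently,
$$\varphi(p')+g(p)\le\varphi(p)\ \text{ for all }p'\to p,\qquad\varphi(p+(m,m))=\varphi(p)+B\mathbf 1. \tag{12}$$
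Subtract a constant vector so that $\varphi(0,0)=0$. By (12), each coordinate of $\varphi$ varies by at most $B$ on a tile.

**Creating gaps.** Fix a tile $S=S_{a,0}$ with $a\in\mathbb Z$. On $S$, let $\Phi$ be $\sum_i\varphi^i$ minus its value at the lower left corner. Then $\Phi$ is non-decreasing and takes values in $[0,kB]\subseteq[0,2^J)$.

For each dyadic interval $I\subseteq[0,2^J)$ with $|I|\ge2$, apply Lemma 4 to the up-set on which $\Phi$ is at least the first element of the upper half of $I$. Call the resulting partition and function $\Pi_I$ and $\chi_I$. Define
$$\bar\chi_I(p)=\begin{cases}0&\text{if $\Phi(p)$ lies below $I$,}\\ \chi_I(p)&\text{if }\Phi(p)\in I,\\ \Lambda&\text{if $\Phi(p)$ lies above $I$,}\end{cases}\qquad h_I=\lfloor\eta|I|\rfloor,\qquad\xi=\sum_Ih_I\bar\chi_I .$$
Each $\bar\chi_I$ is non-decreasing on $S$. Since $\sum_I|I|=J2^J\le2JkB$ and $\xi$ is an integer,
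$$0\le\xi\le\Xi:=\lfloor\gamma B/4\rfloor .$$

Extend $\xi$ to the plane with period $(m,m)$, and put
$$\tilde\varphi(p)=\varphi(p)+\big(\xi(p)+2\Xi(a+b)\big)\mathbf 1\qquad\text{for }p\in S_{a,b}.$$
Then $\tilde\varphi(p+(m,m))=\tilde\varphi(p)+B'\mathbf 1$. For every step $p'\to p$, we have
$$\tilde\varphi(p')+h\mathbf 1+g(p)\le\tilde\varphi(p) \tag{13}$$
with $h=0$. If the step crosses between two tiles, (13) holds with $h=\Xi$. If both cells lie in $S$, both have $\Phi$-values in $I$, and they lie in different parts of $\Pi_I$, then (13) holds with $h=h_I$.

**The cuts.** We divide $S$ recursively. We maintain pairs $(R,I)$ of a rectangle and a dyadic interval with two properties: $\Phi(R)\subseteq I$, and $R$ lies in a single part of $\Pi_{I'}$ for every dyadic $I'\supsetneq I$. The first pair is $(S,[0,2^J))$.

If $|I|\ge2$, apply the cuts of $\Pi_I$ restricted to $R$. These are again guillotine cuts. On each resulting rectangle, $\Phi$ takes values in one half of $I$, and we continue with that half. If $|I|=1$, divide $R$ into cells by arbitrary guillotine cuts.

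We now bound the variation of $\tilde\varphi$ on $R$. The function $\bar\chi_{I'}$ is constant on $R$ if $I'$ is disjoint from $I$, and also if $I'$ strictly contains $I$. The remaining terms of $\xi$ vary by at most
$$\eta\Lambda\sum_{I'\subseteq I}|I'|\le\eta\Lambda J|I|\le|I|.$$
Comparing the lower left and upper right corners of $R$ shows that each coordinate of $\varphi$ varies by less than $|I|$. Hence each coordinate of $\tilde\varphi$ varies by at most $2|I|$ on $R$. When $|I|=1$, the function $\tilde\varphi$ is constant on $R$.

**The labels.** Consider a cut made at a pair $(R,I)$, and put $h=h_I$, or $h=0$ if $|I|=1$. For each step $p'\to p$ across the cut, label the common side of the two cells by $\tilde\varphi(p')$, with every coordinate rounded up to a multiple of $h+1$. Label the right and top sides of $S$ in the same way with $h=\Xi$. Do this for all tiles $S_{a,0}$, and extend the labels by (10).

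By (13) and periodicity, the label of the side between any $p'\to p$ satisfies
$$\tilde\varphi(p')\le\lambda\le\tilde\varphi(p)-g(p).$$
This implies (11), so the labelling supports $g$.

Along a cut, each coordinate of $\tilde\varphi(p')$ is monotone and varies by at most $2|I|$, while $h+1>\eta|I|$. Each coordinate of the label therefore changes at most $2/\eta+1$ times. Along a side of a tile, the variation is at most $B+\Xi\le2B$, while $\Xi+1>\gamma B/4$. There, each coordinate changes at most $8/\gamma+1\le2/\eta+1$ times. In both cases the number of runs is at most $1+k(2/\eta+1)\le\kappa$.

Finally, every cell in or next to a base tile lies between $-(4m+4)(m,m)$ and $(4m+4)(m,m)$. On these cells, the entries of $\tilde\varphi$ have absolute value at most
$$(4m+4)B+\Xi+2\Xi(4m+3)\le9mB.$$
The same bound holds for the labels, so the labelling is simple. ∎

### B.4 Proof of Lemma 1

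A *plane st-graph* is a plane acyclic digraph with one source and one sink, both on the outer face. Split its outer face into a left and a right part, and direct each dual edge from the left face to the right face of the primal edge. Say that $e$ *precedes* $e'$ if a directed path uses $e$ and later $e'$. Say that $e$ is *left of* $e'$ if a directed dual path, possibly of length zero, leads from the right face of $e$ to the left face of $e'$.

We use the following fact (Tamassia and Preparata, 1990; Di Battista et al., 1999, Chapter 4). Both relations are strict partial orders, and any two distinct edges are related by exactly one of them.

**Unrolling the network.** Draw $G$ on the sphere, and cut the sphere open along a route $Z$. This gives a plane st-graph whose left and right boundaries are copies of $Z$. Take copies $G_j$ of this graph for $j\in\mathbb Z$, and glue the right boundary of $G_j$ to the left boundary of $G_{j+1}$. Let $e^j$ be the copy of $e$ in $G_j$, using the left boundary when $e\in Z$.

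Every finite union of consecutive copies is a plane st-graph, and both relations persist when the union grows. The fact above therefore holds for all the edges $e^j$.

A directed path projects to a path of $G$, and consecutive edges on it have indices that differ by at most one. So edges whose indices differ by at least $m$ do not precede one another. Dual edges never lead to an earlier copy, so $e^j$ can be left of $e'^{\,j'}$ only if $j\le j'$. It follows that
$$e^j\text{ is left of }e'^{\,j'}\quad\text{whenever }j'\ge j+m. \tag{14}$$

**Coordinates.** Let $<_1$ be the union of "left of" and "precedes". Let $<_2$ be the union of "left of" and the reverse of "precedes". Each of these is a tournament. Neither has a directed triangle, since two consecutive arcs of a triangle would belong to the same transitive relation. So both are total orders, and their intersection is "left of".

By (14), both orders are isomorphic to $\mathbb Z$. The shift $e^j\mapsto e^{j+1}$ preserves them, so it acts as a translation. It has $m$ orbits and moves forward by (14), so it is the translation by $m$.

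Give one fixed edge of index zero the rank zero in both orders, and let $x_e,y_e$ be the two ranks of $e^0$. By (14), only edges with index $|j|<m$ can lie between two edges of index zero. Hence $|x_e|,|y_e|\le2m^2$, and these ranks can be computed from $O(m)$ copies.

Property (i) holds because the coordinates are ranks. If no route contains both $e$ and $e'$, then no copy of one precedes a copy of the other. The copies are then related by "left of", which proves (ii).

**Potentials.** The vector $f-B\mathbf 1_Z$ is a circulation in a graph drawn on the sphere. There is therefore an integer function $\psi_0$ on the faces with
$$\psi_0(\mathrm{right}(e))-\psi_0(\mathrm{left}(e))=f_e-B\mathbf 1_Z(e).$$
Put $\psi=\psi_0+jB$ on the faces of $G_j$. Then $\psi$ increases by exactly $f_e$ across each $e^j$, including the copies of edges of $Z$. In particular, $\psi$ is non-decreasing along directed dual paths.

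Let $\psi_e$ be its value on the left face of $e^0$. The left and right faces of $e^j$ then have values $\psi_e+jB$ and $\psi_e+jB+f_e$. Since $e^j<e'^{\,j'}$ means that $e^j$ is left of $e'^{\,j'}$, property (iii) follows. ∎
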